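# The Shoelace TSP: lacing from either end

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bipartite travelling salesman problem (BTSP) on $n$ cities and introduce the class of *laced* matrices. Up to renumbering, it contains both the shoelace matrices of Deineko and Woeginger and the relaxed Van der Veen matrices of Deineko, Klinz and Woeginger, and it is larger than their union. On laced matrices the BTSP is solvable in $O(n^2)$ time and its subtour relaxation is exact. If the colours of the cities are given, a laced numbering can be found in $O(n^4)$ time whenever one exists. For the two earlier classes we reduce the recognition time from $O(n^4)$ to $O(n^3)$, and to the optimal $O(n^2)$ when no $2\times2$ submatrix of blue–white distances has equal diagonal sums. If the colours are not given, recognition is NP-complete for all three classes, even for metric distances.

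**Keywords:** Bipartite travelling salesman problem, shoelace problem, polynomially solvable case, pyramidal tour, subtour relaxation, recognition algorithm.

## 1 Introduction

An instance of the bipartite travelling salesman problem (BTSP) consists of $n=2k\ge4$ cities and a symmetric distance matrix $C=(c_{st})$. The cities $b_1,\dots,b_k$ are blue and the cities $w_1,\dots,w_k$ are white. One asks for a shortest tour along which the colours alternate. Only the $k\times k$ matrix $A=(a_{ij})$ with $a_{ij}=c_{b_iw_j}$ is relevant. When the cities are numbered $1,\dots,n$, a tour is *pyramidal* if it ascends from $1$ to $n$ and then descends to $1$. Running times count arithmetic operations and comparisons.

The *shoelace tour* $\tau^*$ has the edges
$$b_1w_1,\qquad b_kw_k,\qquad b_pw_{p+1}\ \text{ and }\ b_{p+1}w_p\quad(1\le p<k).$$
Halton [7] proved it optimal for two parallel rows of equally spaced eyelets, and Misiurewicz [9] extended this to Monge matrices $A$. Deineko and Woeginger [3] showed that a subset of the Monge inequalities suffices, and they recognized the permuted matrices of their class in $O(n^4)$ time. The project description preceding their preprint asks whether recognition is still efficient when the partition into colours is unknown.

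Two further cases have been found since. García and Tejel [4] solve the BTSP in $O(n^6)$ time under a quadrangle property, which covers arbitrarily coloured points in convex position. We do not treat that case. Deineko, Klinz and Woeginger [2] show that another subset of the Monge inequalities guarantees an optimal pyramidal tour. Their recognition algorithm also takes $O(n^4)$ time.

In Section 2 we prove a theorem that has a weaker hypothesis than the solvability theorems of [3] and [2], and that also yields exactness of the subtour relaxation. Section 3 gives a recognition algorithm for the new class and faster algorithms for the two old ones. In Section 4 we show that recognition without given colours is NP-complete.

## 2 A polynomially solvable case of the BTSP

Call the cell $(i,j)$ of $A$ a *corner* if
$$a_{ij}+a_{st}\le a_{it}+a_{sj}\qquad\text{for all } s>i,\ t>j. \tag{1}$$
The matrix $A$ is *Monge* if all its cells are corners, and *strictly Monge* if all these inequalities are strict. We call $A$ a *shoelace matrix* if $(1,1)$ and all cells $(p+1,p)$ and $(p,p+1)$ are corners. It is a *relaxed Van der Veen matrix* if all cells $(p,p)$ and $(p+1,p)$ are corners.

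**Proposition 2.1** ([3], Theorem 23 and Proposition 24). *For a shoelace matrix the tour $\tau^*$ is optimal. The shoelace conditions can be tested in $O(n^2)$ time.*

**Proposition 2.2** ([2], Corollary 3.3). *For a relaxed Van der Veen matrix, some optimal BTSP tour is pyramidal in the order $b_1,w_1,b_2,w_2,\dots$*

Both results can be viewed as growing a path: in the first the two ends advance together, and in the second the inequalities always concern the newest city. We shall let either end advance at every step. We also allow an end to stand for the best of many alternative cities.

In this section and the next, put $c_{st}=\infty$ if $s$ and $t$ have the same colour. A *state* $\sigma=(R,f,g)$ consists of a nonempty set $R$ of cities and an unordered pair of *ends* $f,g$. An end has a colour, and it is a function on $R$ that is finite exactly on the cities of the other colour. We require that $R$ can be arranged between the two ends so that the colours alternate. The value $f(t)$ is the price of attaching $t$ to the end $f$. A city $v\notin R$ defines an end $c_v$ of its own colour by $c_v(t)=c_{vt}$.

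If $|R|\ge2$ and $f(u)<\infty$, the *move to $u$* produces the state
$$\sigma/u=(R-u,\ c_u,\ g'),\qquad g'(t)=\min\{f(u)+g(t),\ g(u)+f(t)\}, \tag{2}$$
where $g'$ has the colour of $g$. If $f$ and $g$ have the same colour, this definition is symmetric in them. Otherwise $g'=f(u)+g$.

The end $f$ *points to* $u\in R$ if $f(u)<\infty$ and
$$f(u)+c_{st}\le f(t)+c_{su} \tag{3}$$
for all $t\in R$ of the colour of $u$ and all $s\in R$ of the other colour. The move to $u$ is *legal* if one of the ends, say $f$, points to $u$ and obeys the following *tie rule*: if $g$ has the colour of $f$, then $u$ maximizes $g-f$ among the cities to which $f$ points. The tie rule is needed only for recognition.

Number the cities $1,\dots,n$, with the colours in any positions, and put
$$\sigma_1=(\{2,\dots,n\},c_1,c_1),\qquad \sigma_j=\sigma_{j-1}/j\quad(2\le j\le n-1).$$
We call $C$ *laced* if all these moves are defined and legal.

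The *subtour relaxation* of the BTSP minimizes the cost of nonnegative weights on the blue–white edges, subject to weight $2$ at every city and weight at least $2$ across every nontrivial cut.

**Theorem 2.3.** *If $C$ is laced, then a shortest alternating pyramidal tour is optimal for the BTSP. It can be found in $O(n^2)$ time, and its length equals the optimum of the subtour relaxation.*

*Proof.* Write $\sigma_j=(\{j+1,\dots,n\},c_j,q_j)$. Then (2) is the usual recursion for pyramidal tours (see [6]). Indeed, $q_j(t)$ is the least length of an alternating path on $\{1,\dots,j,t\}$ that descends from $j$ to $1$ and ascends to $t$. So a shortest alternating pyramidal tour has length $L=c_{n-1,n}+q_{n-1}(n)$ and is found in $O(n^2)$ time. It remains to show that the relaxation has value at least $L$.

With a state $\sigma=(R,f,g)$ we associate a linear program. It has nonnegative variables $x_{st}$ on the blue–white edges within $R$, $y_t$ where $f$ is finite, and $z_t$ where $g$ is finite. Missing variables are zero. For $X\subseteq R$ let
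$$d(X)=x(X,R\setminus X)+y(X)+z(X).$$
The constraints are $y(R)=z(R)=1$ and $d(X)\ge2$ for all nonempty $X\subseteq R$, with equality for singletons. Let $\lambda(\sigma)$ be the minimum of $\sum c_{st}x_{st}+\sum f(t)y_t+\sum g(t)z_t$.

A solution of the subtour relaxation gives a solution for $\sigma_1$ of the same cost, by setting $y_t=z_t=x_{1t}/2$. Also $\lambda(\sigma_{n-1})=L$. Hence it suffices to prove that $\lambda(\sigma)\ge\lambda(\sigma/u)$ whenever $f$ points to $u$. We use a fractional form of the two-edge exchange in [2], with a splitting-off argument in the manner of Lovász [8].

Take an optimal solution with $y_u$ as large as possible, and put $\alpha=y_u+z_u$. Since $d(R-u)=4-2\alpha$, we have $\alpha\le1$. Suppose $\alpha<1$, and choose $t\ne u$ with $y_t>0$. Consider the sets $X$ with $t\in X\subseteq R-u$ and $d(X)=2$. They include $\{t\}$, and they are closed under union because $d$ is submodular. Let $T$ be the largest one. From
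$$2\le d(T\cup\{u\})=4-2x(u,T)$$
we get $x(u,T)\le1<2-\alpha=x(u,R-u)$. Thus $x_{us}>0$ for some $s\notin T$.

Decrease $y_t$ and $x_{us}$ by a small $\varepsilon>0$, and increase $y_u$ and $x_{st}$ by $\varepsilon$. All equations are preserved. The value $d(X)$ decreases only if $s,t\in X$ and $u\notin X$, and such sets have $d(X)>2$ by the choice of $T$. By (3), the cost does not increase. This contradicts the maximality of $y_u$, so $\alpha=1$.

On $R-u$ keep $x$, and put $y'_s=x_{us}$ and $z'=y+z$. If the ends differ in colour, then $y_u=1$ and $z'=z$. In either case we obtain a feasible solution for $\sigma/u$, with the same values $d(X)$. Since $z(R-u)=y_u$ and $y(R-u)=z_u$, we have (omitting terms of weight zero)
$$\sum_{t\in R}\bigl(f(t)y_t+g(t)z_t\bigr)=\sum_{t\ne u}\Bigl(z_t\bigl(f(u)+g(t)\bigr)+y_t\bigl(g(u)+f(t)\bigr)\Bigr)\ge\sum_{t\ne u}g'(t)z'_t .$$
Therefore $\lambda(\sigma)\ge\lambda(\sigma/u)$. ∎

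To compare Theorem 2.3 with the earlier results we need two lemmas. For an end $f$ and a city $t$ with $f(t)<\infty$, the *score* of $t$ is $\sum_s\bigl(f(t)-c_{st}\bigr)$, where $s$ runs over the cities of $R$ that have the colour of $f$.

**Lemma 2.4.** *Suppose that $f$ points to $u$, and let $t\in R$ have the colour of $u$. The following are equivalent:*

1. *$f$ points to $t$;*
2. *$t$ has minimum score;*
3. *$c_{st}-c_{su}=f(t)-f(u)$ for all $s\in R$ of the colour of $f$.*

*Proof.* The score of $t$ exceeds that of $u$ by the sum over $s$ of the slacks in (3). So $u$ has minimum score, and statements 2 and 3 are equivalent. The same observation applied to $t$ shows that 1 implies 2. Substituting statement 3 into (3) gives 1. ∎

**Lemma 2.5.** *Let $|R|\ge3$, let $f$ point to $u$, and let $g$ point to $v\ne u$. Then the move to $v$ is legal in $\sigma/u$, and it leads to*
$$\bigl(R-u-v,\ \ c_v,\ \ c_u+f(u)+g(v)\bigr).$$

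*Proof.* If $f$ and $g$ differ in colour, then $g'=f(u)+g$ still points to $v$. Inequality (3) for $g$ with $s=u$ reads $g(v)+c_{ut}\le g(t)+c_{uv}$. This gives the tie rule, and it shows that the minimum in the second move equals $g'(v)+c_{ut}$.

Now let $f$ and $g$ have the same colour. Let $s\in R$ have this colour, and let $t\in R-u$ have the other one. By (3),
$$\begin{aligned}
f(u)+g(t)+c_{sv}&\ge f(u)+g(v)+c_{st},\\
g(u)+f(t)+c_{sv}&\ge g(v)+f(t)+c_{su}\ \ge\ f(u)+g(v)+c_{st}.
\end{aligned}$$
Taking $t=v$ gives $g'(v)=f(u)+g(v)$. The two lines then say that $g'$ points to $v$. The ends $g'$ and $c_u$ differ in colour, so the move is legal and has the stated result. ∎

**Proposition 2.6.** *Every shoelace matrix and every relaxed Van der Veen matrix is laced in some numbering that starts with $b_1$. For every even $n\ge20$ there is a nonempty open set of matrices $A$ that are laced in a suitable numbering but belong to neither class in any numbering.*

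*Proof.* Number the cities in the order $b_1,w_1,b_2,w_2,\dots$

For a shoelace matrix the first move is legal because $(1,1)$ is a corner. Suppose that the ends of $\sigma_{2p}$ are $c_{b_p}$ and $c_{w_p}$ up to additive constants, as they are for $p=1$. The corners $(p+1,p)$ and $(p,p+1)$ say exactly that $c_{w_p}$ points to $b_{p+1}$ and $c_{b_p}$ points to $w_{p+1}$. So the move to $b_{p+1}$ is legal, and for $p<k-1$ Lemma 2.5 continues the induction. Adding up the constants gives $L=c(\tau^*)$, so Theorem 2.3 recovers the optimality of $\tau^*$.

The relaxed Van der Veen conditions say exactly that $c_j$ points to $j+1$ in $\sigma_j$ for $j=1,\dots,n-2$. They survive the exchange of $j+1$ with another city to which $c_j$ points. Indeed, the earlier conditions depend on $\{j+1,\dots,n\}$ only as a set. In the others, by Lemma 2.4, the exchange merely adds constants to two rows or two columns. Such exchanges enforce the tie rule for $j=1,2,\dots$ in turn.

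For the last claim take cities $v_1,\dots,v_n$ of alternating colours. Let the distance between the *neighbours* $v_i$ and $v_{i+1}$ be $-3^{-|i-7|}$, and let all other blue–white distances be $0$. Start at $v_7$. Its end points to $v_8$, with strict inequality in (3) for $t\ne u$.

Suppose the visited cities form an interval $v_l,\dots,v_r$ containing $v_7$ and $v_8$, and the ends are $c_{v_l},c_{v_r}$ up to constants. An end with an unvisited neighbour $u$ satisfies (3) strictly for all $t\ne u$, even if $s$ is the city at the other end. So it points only to $u$, the first term in (2) is the smaller one, and the next state has the same form. Hence any order of growing the interval is laced, and it remains so under small perturbations.

Suppose the matrix could be renumbered into one of the two earlier classes. In (1) for the cell $(1,1)$, choose for each $t$ an $s$ with $a_{st}=0$. This gives $a_{11}\le a_{1t}$, and likewise $a_{11}\le a_{s1}$. So the first two cities are $v_7$ and $v_8$, and the numbering grows an interval as above. In the shoelace case it reaches $v_1,\dots,v_{14}$. In the other case it reaches $v_1,\dots,v_8$ or $v_7,\dots,v_n$. In each case $|R|\ge6$, and an end that is constant on its finite values must point to some $u$. But $u$ has a neighbour $s\in R$, and $c_{st}=0$ for some $t\in R$, so (3) fails. Finally, the permuted matrices of the two classes form a closed set, so small perturbations also stay outside it. ∎

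The definition of a laced matrix involves $\Theta(n^3)$ inequalities, but they need not be inspected one by one.

**Proposition 2.7.** *One can test in $O(n^2)$ time whether $C$ is laced in a given numbering. The same holds for the relaxed Van der Veen conditions.*

*Proof.* Compute all states $\sigma_j$, rejecting if a move is undefined. For an end $e$ of a state and a city $t\in R$ of the colour of $e$, put
$$M_e(t)=\max\{c_{st}-e(s):\ s\in R,\ e(s)<\infty\}.$$
We process the states backwards. Suppose that these vectors are known for both ends of $\sigma/u$. An end $f$ of $\sigma$ with $f(u)<\infty$ points to $u$ if and only if $M_{c_u}(t)\le f(t)-f(u)$ for all $t\in R-u$ of the colour of $u$. If neither end passes this test, we reject.

Otherwise let $f$ point to $u$. Then $M_f(t)=c_{ut}-f(u)$ by (3). If $g$ differs from $f$ in colour, then $M_g(t)=M_{g'}(t)+f(u)$ for $t\ne u$, and we compute $M_g(u)$ directly. If the colours agree, then
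$$M_{g'}(t)+f(u)=\max_{s\ne u}\ \max\{c_{st}-g(s),\ \ c_{st}-f(s)+f(u)-g(u)\}.$$
By (3) the second term is at most $c_{ut}-g(u)$. Therefore
$$M_g(t)=\max\{c_{ut}-g(u),\ M_{g'}(t)+f(u)\}.$$
The tie rule is checked by comparing scores (Lemma 2.4). The sums $\sum_s c_{st}$ are updated in $O(n)$ time when $R$ changes by one city, so each state takes $O(n)$ time. For the relaxed Van der Veen conditions we test only the ends $c_j$ and omit the tie rule. ∎

The condition on the first move cannot be dropped. By the proof of Proposition 24 in [3], it follows from the other shoelace conditions and the single inequality $a_{11}+a_{22}\le a_{12}+a_{21}$. Without this one inequality the problem is hard.

**Proposition 2.8.** *The BTSP is NP-hard on matrices in which all cells $(p,p+1)$ and $(p+1,p)$ are corners.*

*Proof.* Given a digraph on $m\ge2$ vertices, let $k=2m$. With $p=\min\{s,t\}$ define
$$a_{st}=\begin{cases}
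-3^{k-p}&\text{if $p$ is odd and } |s-t|=1,\\
3^{k-p}&\text{if $p$ is even and } |s-t|\ge2,\\
-1&\text{if $s=t$ is even},\\
1&\text{if $s=2i-1\ne t=2j-1$ and $(i,j)$ is not an arc},\\
0&\text{otherwise.}
\end{cases}$$
For $t\ge p+2$ we have $a_{pt}-a_{p,p+1}\ge3^{k-p}$, while entries with both indices above $p$ have absolute value at most $3^{k-p-1}$. So $(p,p+1)$ is a corner, and likewise $(p+1,p)$.

The negative entries form the disjoint paths $b_{2i-1}w_{2i}b_{2i}w_{2i-1}$. A tour has length equal to the sum of all negative entries exactly when it joins all these paths by edges $b_{2i-1}w_{2j-1}$ of length zero. Such a tour exists if and only if the digraph is Hamiltonian. ∎

## 3 Recognition of permuted matrices

We turn to the following problem.

> Given $C$ and the colours of the cities, find a numbering that puts the matrix into a prescribed class, or report that there is none.

Call $A$ *nondegenerate* if $a_{ij}+a_{st}\ne a_{it}+a_{sj}$ whenever $i\ne s$ and $j\ne t$.

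**Theorem 3.1.** *Permuted laced matrices can be recognized in $O(n^4)$ time, and in $O(n^3)$ time if $A$ is nondegenerate. Permuted shoelace matrices and permuted relaxed Van der Veen matrices can be recognized in $O(n^3)$ time, and in $O(n^2)$ time if $A$ is nondegenerate. A suitable numbering, if one exists, is found within the same bounds.*

As in [1, 2, 3], we fix the first city and extend greedily, using the interchangeability of cities whose distances differ by a constant. Three further ingredients are needed. Scores make each choice fast, Lemma 3.2 removes the branching between the two ends, and Lemma 3.3 locates the first city.

Call a state *good* if some sequence of legal moves leads from it to a state with $|R|=1$.

**Lemma 3.2.** *Every legal move from a good state leads to a good state.*

*Proof.* Call two states equivalent if they differ only by a colour-preserving renaming of cities, by constants added to the ends, and by constants added to all distances and end values at individual cities. By (2) and (3), equivalent states have corresponding legal moves with equivalent results.

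We use induction on $|R|$, the case $|R|=2$ being trivial. Let the moves to $u$ and to $v\ne u$ be legal, and let $\sigma/u$ be good.

Suppose that the same end $f$ makes both moves legal. By Lemma 2.4, $c_{sv}-c_{su}=f(v)-f(u)$ for all $s\in R$ of the colour of $f$. If $g$ has this colour too, the tie rule gives $g(v)-g(u)=f(v)-f(u)$. Hence $\sigma/u$ and $\sigma/v$ are equivalent.

Otherwise one end points to $u$ and the other to $v$. By Lemma 2.5, the states $(\sigma/u)/v$ and $(\sigma/v)/u$ are reached legally and are equivalent. The first is good by induction, so $\sigma/v$ is good. ∎

**Lemma 3.3.** *Let $C$ be laced, and let $u<v$ have the same colour. On the cities of the other colour, the function $s\mapsto c_{su}-c_{sv}$ attains its minimum at some $s<u$ if $u>1$, and at $s=2$ if $u=1$.*

*Proof.* For $u=1$ this is (3) for the first move. Let $u>1$, and let $f$ be an end of $\sigma_{u-1}$ that points to $u$. By induction from (2), $f$ is a pointwise minimum of functions $c_i+\text{const}$, where the cities $i<u$ have the colour of $f$. Choose an $i$ that attains this minimum at $u$. For every $s>u$ of the colour of $f$,
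$$c_{iu}-c_{iv}\le f(u)-f(v)\le c_{su}-c_{sv}.\qquad ∎$$

*Proof of Theorem 3.1.* Fix the first city.

For the laced class, choose for each end a city of minimum score, breaking ties by the tie rule, and test (3) in $O(n^2)$ time. By Lemma 2.4 this finds a legal move whenever there is one. By Lemma 3.2 any legal move may be taken. Thus one first city costs $O(n^3)$ time.

For the two other classes the first city is $b_1$, and the proof of Proposition 2.6 tells us which ends must point. In the relaxed Van der Veen case it is always the end of the latest city. In the shoelace case it is first $c_{b_1}$, and then both $c_{b_p}$ and $c_{w_p}$ for $p=1,2,\dots$, with respect to the same set $R$. For each such end we take any city of minimum score, *without testing* (3). This takes $O(n)$ time.

If some valid numbering agrees with the previous choices, then one also agrees with the new choice. To obtain it, exchange the chosen city with the one in its position. The earlier conditions depend on $R$ only as a set. In the remaining conditions the exchange only adds constants to two rows or two columns, by Lemma 2.4. We test the completed numbering once, by Proposition 2.1 or 2.7. Thus one first city costs $O(n^2)$ time.

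Trying all first cities gives the general bounds. For nondegenerate $A$ we now reduce their number to $16$ in $O(n^2)$ time.

Suppose that a laced numbering exists. Take any two blue and any two white cities. Guess the later city of each pair and call it the *reference* of its colour. Guess also the earlier city $u$ of the remaining two. There are eight guesses. For each of them repeat the following step $n$ times, abandoning the guess if $u$ becomes a reference:

> Let $v$ be the reference of the colour of $u$, and replace $u$ by the minimizer of $s\mapsto c_{su}-c_{sv}$.

By nondegeneracy the minimizer is unique. For the correct guess, $u$ initially precedes both references. Neither reference is $1$ or $2$, since these are the first cities of their colours. By Lemma 3.3, $u$ decreases until it reaches $1$, and then alternates between $2$ and $1$. So one of its last two values is the first city. By Proposition 2.6 this also finds $b_1$ for the two other classes. ∎

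Nondegeneracy need not be known in advance: if a minimizer turns out not to be unique, we try all first cities.

The quadratic bound is optimal, since the $(k-2)^2$ entries $a_{st}$ with $1<s,t<k$ of a strictly Monge matrix must all be read. Indeed, make one of them huge. The matrix stays nondegenerate, and a cell that can be permuted into a corner $(1,1)$ must lie in row $s$ or in column $t$, but not in both. By symmetry let it be $(s,j)$. It violates the required inequality with any cell $(s',t')$ such that $t'\ne t$ and $(s'-s)(t'-j)<0$.

As an illustration, we run the algorithm for laced matrices from $b_1$ on
$$A=\begin{pmatrix}3&3&3&3\\3&2&1&3\\3&2&0&1\\3&2&1&0\end{pmatrix}.$$
The moves to $w_1$, $b_2$ and $w_2$ are legal. After them the end $c_{w_2}$ points nowhere. The other end has value $10$ at $w_3$, attained through $b_2$, and value $11$ at $w_4$, attained through $b_1$. It points to $w_3$. Moving to $w_3$, $b_3$ and $w_4$, we obtain the optimal tour $\langle b_1,w_1,b_2,w_3,b_3,w_4,b_4,w_2,b_1\rangle$ of length $13$.

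## 4 Recognition without given colours

In this section all distances are finite, and the problem is as follows.

> Given a symmetric matrix $C$ of even order, can the cities be split into two equal colour classes and numbered so that the matrix belongs to a prescribed class?

**Theorem 4.1.** *This problem is strongly NP-complete for strictly Monge, Monge, shoelace, relaxed Van der Veen and laced matrices, even if $C$ is a metric.*

*Proof.* Membership in NP is clear. We reduce from Set Splitting [5, problem SP4]: given triples of elements (repetitions allowed), can the elements be 2-coloured with no monochromatic triple? We first replace the instance by eight disjoint copies of itself. We shall construct $C$ so that a splitting yields a strictly Monge matrix, and a laced matrix yields a splitting. By Proposition 2.6 this covers all five classes.

*Construction.* Each element $z$ has two disjoint *families* of cities, $z^+$ and $z^-$. A *gadget* of type $(P,P';Q,Q')$ adds eight new cities to the named families:
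$$x_1,x_2\in P,\qquad x_1',x_2'\in P',\qquad y_1,y_2\in Q,\qquad y_1',y_2'\in Q'.$$
The pairs $\{x_i,x_i'\}$ and $\{y_j,y_j'\}$ are its *couples*. The pairs $\{x_i,y_j\}$ are *marked* and have sign $(-1)^{i+j}$. Unmarked pairs have sign $0$. We create

- a gadget of type $(z_1^+,z_1^-;z_2^+,z_2^-)$ for every ordered pair of distinct elements $z_1,z_2$, from the same or different copies;
- a gadget of type $(z_1^+,z_2^+;z_3^-,z_2^-)$ for every triple $(z_1,z_2,z_3)$.

We add single cities until all families have the same size. Let $n$ be the total number of cities. Give every couple and every single city its own index $h\in\{1,\dots,n\}$. A single city gets the position $7nh$, and a couple gets the positions $7nh$ and $7nh+1$. Writing $\pi_s$ for the position of $s$, define for $s\ne t$
$$c_{st}=(\pi_s-\pi_t)^2+21n^2\operatorname{sign}\{s,t\}-200n^4\,[\,s,t\text{ lie in the same family}\,]. \tag{4}$$
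Adding a constant of order $n^4$ to all off-diagonal entries makes $C$ a metric and affects none of the conditions. We work with (4).

*From a splitting to a strictly Monge matrix.* Give $z^+$ the colour of $z$ and $z^-$ the other colour. The colour classes have equal size, and the last term of (4) does not occur in $A$.

If a marked pair has two colours, then so has every couple of its gadget. This is clear for gadgets of the first kind. For the second kind, the assumption means that $z_1$ and $z_3$ have the same colour, so $z_2$ has the other one.

Order rows and columns by position. For consecutive rows $s,s'$ and consecutive columns $t,t'$, the squares in (4) satisfy the Monge inequality with slack
$$2(\pi_{s'}-\pi_s)(\pi_{t'}-\pi_t)>0.$$
If one of the four entries is marked, then neither $\{s,s'\}$ nor $\{t,t'\}$ is a couple. This slack is then at least $2(7n-1)^2>4\cdot21n^2$. So all adjacent Monge inequalities are strict, and the others follow by summation.

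*From a laced matrix to a splitting.* Fix a colouring with equal classes and a laced numbering. Call a family *mixed* if it contains both colours.

**Claim 1.** *At most three families are mixed.*

Let $u$ be the earliest city of a mixed family $P$, and let $v$ be the last of all cities that have the colour of $u$. Suppose $v\notin P$. For $s$ of the other colour, the first two terms of (4) contribute at most $49n^4+42n^2<100n^4$ in absolute value to $c_{su}-c_{sv}$. So this difference is below $-100n^4$ for $s\in P$, and above $-100n^4$ for $s\notin P$. All its minimizers therefore lie in $P$ and come after $u$. By Lemma 3.3, $u=1$. Hence every mixed family contains city $1$, the last blue city or the last white city, which proves the claim.

Call a gadget *bad* if its families are not mixed, its cities $x_i,x_i'$ all have one colour, and its cities $y_j,y_j'$ all have the other.

**Claim 2.** *At most one gadget is bad.*

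Let $u$ be the earliest city of a bad gadget, and let $v$ be the other city of its couple. Consider $c_{su}-c_{sv}$ for $s$ of the other colour. The family terms vanish. The squares contribute an affine function of $\pi_s$ with slope $\pm2$, which varies by less than $14n^2$. The signs contribute $-21n^2$ at one city of the gadget, $+21n^2$ at another, and $0$ elsewhere. So the unique minimizer lies in the gadget and comes after $u$. By Lemma 3.3, $u=1$. As gadgets are disjoint, the claim follows.

Call an element $z$ *damaged* if $z^+$ or $z^-$ is mixed. An undamaged element is *blue* if both its families are blue, *white* if both are white, and *proper* otherwise. A blue element and a white element would give two bad gadgets of the first kind. So we may assume that no element is white.

All families have equal size, the two colour classes have equal size, and at most three elements are damaged. Hence at most three elements are blue. At most six elements are therefore not proper, and at least two of the eight copies contain only proper elements.

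In two such copies give each $z$ the colour of $z^+$. A monochromatic triple makes its gadget bad. By Claim 2, one of the two copies has no monochromatic triple. ∎

## 5 Conclusion

The solvable cases of [3] and [2] are instances of one rule: a partial lacing may be extended whenever either of its ends points to a city. The resulting class is strictly larger, has an exact subtour relaxation, and can be recognized in polynomial time when the colours are given. Without the colours, even the Monge case of Misiurewicz is NP-complete to recognize.

Two questions remain open. We do not know whether degenerate permuted shoelace matrices can be recognized in $O(n^2)$ time. Also, Theorem 4.1 concerns general metrics and does not settle recognition without colours for points in the Euclidean plane.

## References

1. R.E. Burkard, V.G. Deineko, On the traveling salesman problem with a relaxed Monge matrix, *Information Processing Letters* 67, 1998, 231–237.
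2. V.G. Deineko, B. Klinz, G.J. Woeginger, The bipartite travelling salesman problem: A pyramidally solvable case, arXiv:2302.05161, 2023.
3. V.G. Deineko, G.J. Woeginger, The Shoelace TSP: the case of very old shoes, preprint with project description, University of Warwick. Published as: Another look at the shoelace TSP: the case of very old shoes, *FUN 2014*, LNCS 8496. Statement numbers refer to the preprint.
4. A. García, J. Tejel, Polynomially solvable cases of the bipartite traveling salesman problem, *European Journal of Operational Research* 257, 2017, 429–438.
5. M.R. Garey, D.S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.
6. P.C. Gilmore, E.L. Lawler, D.B. Shmoys, Well-solved special cases, Chapter 4 in *The Traveling Salesman Problem*, Wiley, Chichester, 1985, 87–143.
7. J.H. Halton, The shoelace problem, *The Mathematical Intelligencer* 17, No. 4, 1995, 36–41.
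8. L. Lovász, On some connectivity properties of Eulerian graphs, *Acta Mathematica Academiae Scientiarum Hungaricae* 28, 1976, 129–138.
9. M. Misiurewicz, Lacing irregular shoes, *The Mathematical Intelligencer* 18, 1996, 32–34.
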